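# How Much Does "Draw and Discard" Forget? Matching Privacy Bounds for Delayed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how much the "Draw and Discard" framework of Pihur et al. reveals about one update to an adversary who looks at its $k$ models later. We assume that updates are processed one at a time, are clipped in norm, and have local privacy parameter $\epsilon\le1$. The adversary knows the models before the update. It then reads random models on a fixed schedule, after $T_1k\le T_2k\le\cdots$ further updates, where $T_1\ge1$. We show that only the first $L=\max\{i:(i-1)T_i\le k\}$ reads matter. For nonexpansive updates, the worst-case leakage in total variation is
$$\frac{\epsilon}{k}\Big(\sum_{i\le L}\frac1{T_i}\Big)^{1/2}$$
up to absolute constants. For arbitrary clipped updates, each $1/T_i$ becomes $1/T_i+\epsilon^2$. Thus, in the nonexpansive case, the rate $\epsilon/(k\sqrt T)$ of Pihur et al. is optimal for one read, while a snapshot of all the models leaks more by a factor of order $\sqrt{1+k/T}$.

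## I. Introduction

In this work, we ask how far the strongest privacy claim made for "Draw and Discard" machine learning (DDML) [1] can be improved, and where it stops being true.

A DDML server stores $k$ versions of a model. A client draws a random version and applies a noisy gradient step, and the result overwrites another random version. Pihur et al. analyze three adversaries. The third, their *opportunistic threat*, sees the system only after $Tk$ further updates. They assign it a privacy loss of $\epsilon/(k\sqrt T)$: discarding contributes the factor $k$, and accumulated noise contributes $\sqrt T$.

That rate is derived for one model and large $T$. However, the same adversary is described as taking snapshots of all $k$ models, or as a client that receives a model again and again. Such observations share ancestors, so they are neither independent nor interchangeable.

We give one formula for all these cases. Under the assumptions in the abstract, made precise in Sections III and IV-A, it has four consequences, each up to constants.

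1. *One model.* For nonexpansive updates, $\epsilon/(k\sqrt T)$ cannot be improved.
2. *Snapshots.* For $T\le k$, the correct rate for nonexpansive updates is $\epsilon/(T\sqrt k)$. The lower bound holds for linear regression with one weight.
3. *Repeated reads.* Reading one model every $Tk$ updates multiplies the one-model rate by $\sqrt{\ln(2+k/T)}$, however long the reading continues.
4. *General models.* For arbitrary norm-clipped updates, the leakage has an additional term $\epsilon^2\sqrt L/k$, which does not vanish with time.

The formula reflects the genealogy of the models. The observations descend from about $L$ separate lineages, and each contains the target update with probability $1/k$. The main difficulty is to show that these $L$ contributions add in squares. We do so by exchanging the target with the clients that follow it, in a way that leaves the genealogy unchanged.

Section II reviews earlier work, and Section III describes the process. Section IV states and proves the bounds. Section V gives examples, and Section VI discusses limitations.

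## II. Related Work

Two distributions $P,P'$ are $(\epsilon',\delta)$-indistinguishable if $P'(E)\le e^{\epsilon'}P(E)+\delta$ for every event $E$, and likewise with their roles exchanged. Differential privacy [2] requires this of neighboring inputs. For a signed measure $\xi$, we write
$$\|\xi\|_{q,\mu}=\|d\xi/d\mu\|_{L^q(\mu)},\qquad \Delta_q=\|P'-P\|_{q,P}.$$
Thus $\Delta_1$ is twice the total variation distance, and $\Delta_2^2$ is the $\chi^2$-divergence. By Jensen's inequality, applying one Markov kernel to both $\xi$ and $\mu$ does not increase $\|\xi\|_{q,\mu}$.

**Amplification by iteration:** Feldman et al. [3] proved that $T$ later nonexpansive noisy steps amplify privacy by $\sqrt T$. This is the tool used in [1]. Later work sharpens it [4], [5] and relaxes convexity or smoothness [6], [7]. For non-convex losses, Annamalai [8] shows that amplification can fail entirely. Cebere et al. [9] observe experimentally that, with small batches, it stops at a positive level. These works follow one chain of iterates, whereas our subject is a randomly branching population observed many times.

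**Amplification by hidden participation:** Shuffling [10], [11] and random check-ins [12] hide a user by randomizing when it participates. Our exchange argument borrows this idea. In DDML, however, the order of the clients is fixed and known, and the symmetry must come from the server's coins.

**Tools from probability:** The DDML server runs a Moran process [13], whose genealogy is a discrete form of Kingman's coalescent [14]. Lemmas 1 and 2 are standard estimates, and Lemma 3 is a concentrated-privacy calculation as in [15]. Lemma 4 adapts two known methods to trees: the shifts of [3], [5], and the classical parametrix expansion for a bounded drift (see [16] for Markov chains). We use Burkholder's inequality [17] in the following form. For martingale differences $V_i$ and $q\ge2$,
$$\Big\|\sum_iV_i\Big\|_q\le Cq\Big(\sum_i\|V_i\|_q^2\Big)^{1/2}. \tag{1}$$

Throughout, $c$ and $C$ are positive absolute constants, and $q\ge2$ is an integer. The letter $K$ denotes a factor of the form $q^Ce^{Cq^2\epsilon^2}$. All of these may change from line to line.

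## III. The Draw and Discard Process

### A. Client-Side Update

We measure weights in units of the noise scale. Given $y\in\mathbb R^p$, client $t$ returns
$$y+g_t(y)+Z_t .$$
The noise coordinates are independent, and are either all standard Laplace or all standard Gaussian.

Fix $\epsilon>0$ and $\beta\in[0,\infty]$. A measurable map $g$ is *admissible* if $\|g(y)\|_2\le\epsilon/2$ for all $y$ and the map $y\mapsto y+g(y)$ is $(1+\beta)$-Lipschitz. The case $\beta=0$ is that of nonexpansive updates, and $\beta=\infty$ imposes no regularity.

Algorithm 1 of [1] has this form when $p=1$, or when its gradient is clipped to the unit ball. With its coordinatewise clipping, $\epsilon$ must be replaced by $\epsilon\sqrt p$; see Section V-C.

### B. Server-Side Draw and Discard

The server has $k$ slots, which initially hold a *pool* $x\in(\mathbb R^p)^k$. At step $t=0,1,\dots$ it draws independent uniform slots $I_t$ and $J_t$, its *coins*. Client $t$ updates the model in slot $I_t$, and the result is written to slot $J_t$.

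### C. Properties of the Genealogy

The *lineage* of a stored model is found by going back in time. If the lineage is in slot $J_t$ after step $t$, it contains update $t$ and moves to slot $I_t$. Otherwise it stays where it is.

Hence each update belongs to a given lineage independently with probability $1/k$. Among $j$ lineages in distinct slots, two merge at a given step with probability $j(j-1)/k^2$.

A *read* looks at a uniformly random slot and does not change the pool. Reads made after the same step use distinct slots. Otherwise, reads are independent of each other and of the process.

**Lemma 1.**

(a) *Trace all $k$ models back through $s\ge1$ steps. The number $N$ of slots then occupied satisfies $\|N\|_q\le Cq(1+k^2/s)$.*

(b) *The number $d$ of updates in a lineage traced through $s\ge1$ steps satisfies $\|1/\max(1,d)\|_q\le Cqk/s$.*

(c) *Let $s\ge k/2$. Mark $M$ models, some in prescribed distinct slots after step $s-1$ and the rest by reads after prescribed earlier steps. Let $b_j$ count the marked models whose lineages end in the same slot of $x$ as that of marked model $j$. Then $\|b_j\|_q\le Cq(1+M\min\{1,s/k^2\})$.*

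*Proof.* (a) The time needed to reach $j$ lineages is a sum of geometric variables with means $k^2/(i(i-1))$, for $j<i\le k$. These means add up to at most $k^2/j$. A geometric variable has $L^r$ norm at most $r$ times its mean. The inequalities of Minkowski and Markov give $\Pr[N>j]\le(2qk^2/(js))^{2q}$, and we integrate this tail.

(b) The variable $d$ is binomial with mean $s/k$, so $\Pr[d\le s/(2k)]\le e^{-s/(8k)}$. The norm is therefore at most $2k/s+e^{-s/(8kq)}$.

(c) Fix $q$ marked models other than $j$, and trace the $q+1$ lineages back. They end together only if $q$ merges occur. Each of the $s$ steps causes a merge with conditional probability at most $2q^2/k^2$. Each of the at most $q+1$ reads starts a lineage in an occupied slot with conditional probability at most $q/k$. These bounds sum to at most $6q^2s/k^2$. Therefore
$$\mathbb E\binom{b_j-1}{q}\le\frac{M^q}{q!}\cdot\frac{(6q^2s/k^2)^q}{q!}\le\Big(\frac{6e^2Ms}{k^2}\Big)^q .$$
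Now use $\binom nq\ge(n/q)^q$ for $n\ge q$, together with $b_j\le M$. ∎

We also need to know how the first few steps interact. Regard the pairs $(I_t,J_t)$, for $0\le t<w$, as the edges of a multigraph on the slots. For a connected component $\Gamma$, let $|\Gamma|$ be its number of edges.

**Lemma 2.** *Let $a\ge0$ and $w=\max\{1,\lfloor ke^{-a}/(8e)\rfloor\}$. The component $\Gamma$ of a fixed slot and the component $O$ of edge $0$ satisfy*
$$\mathbb Ee^{a|\Gamma|}\le2e^a,\qquad \mathbb Ee^{a|O|/2}\le2e^{3a/2}.$$

*Proof.* The case $w=1$ is immediate. Otherwise, explore $\Gamma$ one slot at a time, revealing all edges that touch the current slot. The unrevealed edges are independent uniform pairs of unexplored slots, and at least $k-w\ge k/2$ slots are unexplored. So each such edge touches the current slot with probability at most $4/k$.

If $|\Gamma|\ge r$, then at least $r$ edges are revealed within the first $r$ rounds. Hence
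$$\Pr[|\Gamma|\ge r]\le\binom{rw}{r}(4/k)^r\le(e^{-a}/2)^r,$$
which gives the first bound.

For the second, $|O|\le1+|\Gamma'|+|\Gamma''|$, where $\Gamma'$ and $\Gamma''$ are the components of $I_0$ and $J_0$ among the other edges. Apply Cauchy–Schwarz. ∎

## IV. Privacy Against the Opportunistic Threat

### A. Adversary Modeling

The target is client $0$. Neighboring inputs replace $g_0$ by another admissible map $g_0'$. The adversary knows the pool $x$ and the maps of all other clients, but neither the coins nor the noise.

Its *schedule* consists of $m$ reads, made after steps $k\le n_1\le\dots\le n_m$. Read $i$ has *age* $T_i=n_i/k$, and it reveals a slot and its content. A snapshot is $k$ reads after the same step. Let $P$ and $P'$ be the two laws of the adversary's view, and define
$$L=\max\{i\le m:(i-1)T_i\le k\},\qquad \eta=\min\{\epsilon,\sqrt\beta\},$$
$$\rho=\frac\epsilon k\Big(\sum_{i=1}^L\Big(\frac1{T_i}+\eta^2\Big)\Big)^{1/2}.$$

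**Theorem 1.** *Fix $k$, $\beta$ and a schedule.*

(a) *For every $\epsilon>0$, every dimension, every pool and all admissible maps,*
$$\Delta_q\le q^Ce^{Cq^2\epsilon^2}\rho .$$

(b) *For $0<\epsilon\le1$, there are admissible maps, with $p=1$ and $x=0$, for which $\Delta_1\ge c\rho$.*

The table evaluates $\rho$ up to constants. In the last two rows, the reading continues long enough for $L<m$.

| The adversary reads | $\beta=0$ | Added term for $\beta=\infty$ |
|---|---|---|
| One model at age $T$ | $\frac{\epsilon}{k\sqrt T}$ | $\frac{\epsilon^2}{k}$ |
| A snapshot at age $T$, and anything later | $\frac{\epsilon}{k\sqrt T}\sqrt{1+\frac kT}$ | $\frac{\epsilon^2}{k}\sqrt{1+\frac kT}$ |
| One model at each age $T,2T,\dots$ | $\frac{\epsilon}{k\sqrt T}\sqrt{\ln(2+\frac kT)}$ | $\frac{\epsilon^2}{k}(1+\frac kT)^{1/4}$ |
| One model every $1/\varphi$ steps from age 1, for $\frac1k\le\varphi\le1$ | $\epsilon\sqrt{\frac{\varphi\ln(2/\varphi)}k}$ | $\frac{\epsilon^2\varphi^{1/4}}{\sqrt k}$ |

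**Corollary 1.** *Let $\epsilon\le1$.*

(a) *The worst-case Rényi divergence of any fixed order $\alpha>1$ is $\Theta_\alpha(\rho^2)$.*

(b) *If $\ell=\ln(1/\delta)\ge2$, then $P$ and $P'$ are $(\epsilon',\delta)$-indistinguishable with $\epsilon'=\rho\,\ell^Ce^{C(\epsilon\ell)^{2/3}}$.*

(c) *Every $(\epsilon',\delta)$ guarantee that covers all pools and admissible maps has $\epsilon'+\delta\ge c\rho$. The same holds for the expectation of an $\epsilon'$ that depends on the coins, as used in [1].*

*Proof.* Since $L\le k+1$, we have $\rho\le2$. Let $R=dP'/dP$.

For (a), Taylor's theorem gives $\mathbb E_PR^\alpha-1\le C_\alpha(\Delta_2^2+\Delta_q^q)$ with $q=\lceil\alpha\rceil$. The lower bound follows from Pinsker's inequality.

For (b), we have $\mathbb E_P(R-e^{\epsilon'})_+\le\Delta_q^q/(\epsilon')^{q-1}$. Thus $\epsilon'=K\rho e^{\ell/(q-1)}$ suffices. Take $q=1+\lceil\min\{\ell,(\ell/\epsilon^2)^{1/3}\}\rceil$.

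For (c), indistinguishability bounds the total variation distance by $\epsilon'+\delta$. This bound can be averaged over the coins. ∎

### B. Amplification from Accumulated Noise

We first analyze a fixed genealogy.

**Lemma 3.** *Let $\nu$ be the law of noise vectors $Z_1,\dots,Z_n$. Let $\nu'$ be the law of $Z_i'=Z_i+u_i(Z_1',\dots,Z_{i-1}')$, where $\|u_i\|_2\le a_i$ and $\sum a_i^2\le U^2$. Then $R=d\nu'/d\nu$ satisfies*
$$\mathbb E_\nu R^\lambda\le e^{(\lambda^2+|\lambda|)U^2/2}\quad(\lambda\in\mathbb R),\qquad \|R-1\|_q\le CqUe^{2qU^2}.$$

*Proof.* A Laplace coordinate with shift $u$ contributes $|z|-|z-u|$ to $\Lambda=\ln R$. This term lies in $[-|u|,|u|]$. Its conditional mean is $1-|u|-e^{-|u|}\in[-u^2/2,0]$. By Hoeffding's lemma, its conditional moment generating function is at most $e^{(\lambda^2+|\lambda|)u^2/2}$. A Gaussian coordinate gives exactly $e^{(\lambda^2-\lambda)u^2/2}$. Successive conditioning proves the first claim.

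If $U\le1$, the first claim gives $\mathbb Ee^{|\Lambda|/U}\le2e$, and hence $\|\Lambda\|_{2q}\le CqU$. It also gives $\|e^{|\Lambda|}\|_{2q}\le2e^{2qU^2}$. Now use $|R-1|\le|\Lambda|e^{|\Lambda|}$. If $U>1$, use $\|R-1\|_q\le1+\|R\|_q$. ∎

Replacing the maps at $r$ updates of a fixed genealogy is a shift of this kind, with $U^2=r\epsilon^2$. Let $\mu$ and $\tilde\mu$ be the laws of any collection of models before and after the replacement. Then, for every signed measure $\xi\ll\mu$,
$$\|\tilde\mu\|_{q,\mu}\le e^{qr\epsilon^2},\qquad \|\xi\|_{q,\mu}\le e^{2qr\epsilon^2}\|\xi\|_{2q,\tilde\mu}. \tag{2}$$
The second bound is Cauchy–Schwarz applied to $\|\xi\|_{q,\mu}^q=\mathbb E_{\tilde\mu}\big[|d\xi/d\tilde\mu|^q(d\tilde\mu/d\mu)^{q-1}\big]$.

**Lemma 4.** *Consider a finite tree of admissible updates. The root, at depth 1, acts on a fixed model, and every other update acts on its parent's output. Mark at most $b$ outputs, all at depth at least $d\ge1$. Let $\mu$ and $\mu'$ be their joint laws for two choices of the root's map. Then*
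$$\|\mu'-\mu\|_{q,\mu}\le Kb\epsilon\,(d^{-1/2}+\eta).$$

*Proof.* Delete the updates that are not ancestors of marked outputs, so that each level has at most $b$ nodes. For any $h\le d$, the marked outputs are obtained from level $h$ by a kernel that does not involve the root's map. We may therefore let $\mu$ and $\mu'$ be the laws of level $h$. Taking $h=1$ and using Lemma 3 gives
$$\|\mu'-\mu\|_{q,\mu}\le K\epsilon. \tag{3}$$
We prove the lemma first with $\sqrt\beta$ and then with $\epsilon$ in place of $\eta$.

*The bound with $\sqrt\beta$.* By (3), we may assume $\beta<1$. Let $h=\min\{d,\lfloor1/\beta\rfloor\}$, so that $1/h\le1/d+2\beta$.

Run a process $X$ with the second root map and noise $Z$. Run a process $Y$ with the first root map and noise $Z+u$, defined as follows. At a node $v$ of depth $s$, let $e_v$ be the value of $X$ minus the value of $Y$ just before noise is added, and set $u_v=e_v/(h-s+1)$.

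Then $X_v-Y_v=(h-s)u_v$, so the two processes agree at level $h$. For a child $v'$ of $v$, the Lipschitz condition gives $\|u_{v'}\|\le(1+\beta)\|u_v\|$. The root's shift has norm at most $\epsilon/h$, so every shift has norm at most $e\epsilon/h$.

Each shift depends only on noise at smaller depths, which can be recovered from the shifted noise. Lemma 3 therefore applies with $U=e\epsilon\sqrt{b/h}$. It gives the bound $KU$ when $U\le\epsilon$, and (3) gives the same bound otherwise.

*The bound with $\epsilon$.* Put $\kappa=C_0q\epsilon\sqrt b$, where $C_0$ is a large absolute constant. If $\kappa>1/4$, then (3) suffices. Otherwise let $h=\min\{d,\lfloor1/(16\kappa^2)\rfloor\}$.

Let $Q_s$ be the kernel from level $s-1$ to level $s$ when all maps are zero. Write the true kernel as $Q_s+F_s$, with $F_1'$ in place of $F_1$ for the second root map. Then
$$\mu'-\mu=(F_1'-F_1)(Q_2+F_2)\cdots(Q_h+F_h).$$
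After expansion, each term is a product of blocks $F_sQ_{s+1}\cdots Q_t$, whose lengths $l=t-s+1$ sum to $h$.

Fix the input $y$ of a block. The law $(Q_s+F_s)Q_{s+1}\cdots Q_t(y,\cdot)$ is a translate of $Q_s\cdots Q_t(y,\cdot)$. The same translation results from shifting the noise at each node of the block by $1/l$ times the step $g$ of its level-$s$ ancestor. These shifts have $U^2\le b\epsilon^2/l$. By Lemma 3, the block has a density with respect to $Q_s\cdots Q_t(y,\cdot)$ whose $L^{2q}$ norm is at most $\kappa/\sqrt l$, uniformly in $y$.

Let $\mu_0=Q_1\cdots Q_h$. The density of a term with respect to $\mu_0$ is the conditional expectation, given level $h$, of the product of its block densities. Conditioning from the last block backward bounds its $L^{2q}$ norm by $\prod_i\kappa/\sqrt{l_i}$.

Among $r$ blocks, one has length at least $h/r$. Also, $\sum_{l\le h}l^{-1/2}\le2\sqrt h$. Since $2\kappa\sqrt h\le1/2$, we obtain
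$$\|\mu'-\mu\|_{2q,\mu_0}\le2\sum_{r\ge1}\kappa^r\,r\sqrt{r/h}\,(2\sqrt h)^{r-1}\le\frac{C\kappa}{\sqrt h}.$$
By (2), with at most $bh$ replaced maps, passing from $\mu_0$ to $\mu$ costs a factor $e^{2qbh\epsilon^2}\le2$. Finally, $1/h\le1/d+32\kappa^2$. ∎

### C. Amplification from Discarding

*Proof of Theorem 1(a).* We reduce the view to about $L$ models, and then spread the target's effect over their lineages.

*Step 1: cutting the schedule.* Let $n^*=\max\{n_L,\lceil k^2/L\rceil\}$ and $\tau=\lfloor n^*/2\rfloor$. By the definition of $L$, every read of index greater than $L$ has $n_i\ge n^*$. If $L\ge2$, then also $n^*\le2k^2/L$.

Let $N$ be the number of slots that, after step $\tau$, hold an ancestor of the pool after step $n^*$. Lemma 1(a) gives
$$\|N\|_{2q}\le CqL. \tag{4}$$

Let $\mathcal G$ consist of the coins after step $\tau$ and the slots of the reads with $n_i\ge\tau$. We *mark* two kinds of models:

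- the models read before step $\tau$;
- the models stored after step $\tau$ that are ancestors of a read with $n_i\ge\tau$, where a model counts as its own ancestor.

Given $\mathcal G$ and the slots of the earlier reads, the view is obtained from the marked models by a kernel that does not involve the target. We may therefore reveal the marked models instead.

There are at most $L+N$ marked models. Let $s_j$ be the number of steps completed when model $j$ is marked. Then $k/2\le s_j\le n^*$, and
$$\sum_j\frac k{s_j}\le\sum_{i\le L}\frac2{T_i}+\frac{2Nk}{n^*}\le2\Big(1+\frac NL\Big)\sum_{i\le L}\frac1{T_i}. \tag{5}$$
Let $d_j$ be the number of updates in the lineage of $j$, and let $b_j$ be as in Lemma 1(c). Conditionally on $\mathcal G$, Lemma 1 gives
$$\|1/\max(1,d_j)\|_{2q}\le Cqk/s_j,\qquad \|b_j\|_{4q}\le Cq(1+N/L). \tag{6}$$

*Step 2: exchanging the target.* Take $w$ from Lemma 2 with $a=1+16q^2\epsilon^2$. Then $w\ge k/K$, and $w\le s_j$ for all $j$.

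Record each component having at least one edge as the ordered list of its edges, without their step numbers. Let $\mathcal H$ consist of the set of these lists, all coins from step $w$ on, and the slots of all reads. The only remaining server randomness is the word $\sigma=(\sigma_0,\dots,\sigma_{w-1})$, where $\sigma_t$ is the component of step $t$.

Given $\mathcal H$, this word is uniform among the words that contain each $\Gamma$ exactly $|\Gamma|$ times. Different components use disjoint slots. Hence $\mathcal H$ determines the genealogy, and $\sigma$ only determines which client performs each of its first $w$ updates.

After step $w-1$, the lineage of marked model $j$ is in some slot. Let $\Gamma_j$ be the component of that slot, and let $Y_\Gamma$ be the group of marked models with $\Gamma_j=\Gamma$. Given $\mathcal H$ and $\sigma$, different groups depend on disjoint noise variables, so they are independent.

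Let $\mu^\sigma_\Gamma$ be the law of $Y_\Gamma$ on the first input. It depends on $\sigma$ only through the positions of the letter $\Gamma$. Changing the target's map changes only the law of $Y_{\sigma_0}$, by a signed measure $\xi^\sigma$ of total mass zero. Write $P_\sigma$ and $P'_\sigma$ for the two joint laws of the marked models.

Let $\sigma^t$ be $\sigma$ with positions $0$ and $t$ exchanged. It has the same conditional law as $\sigma$. Define
$$W_t=\frac{d(P'_{\sigma^t}-P_{\sigma^t})}{dP_\sigma},\qquad W=\frac1w\sum_{t<w}W_t,$$
evaluated at the marked models. For every event $E$ concerning those models,
$$P'(E\mid\mathcal H)-P(E\mid\mathcal H)=\mathbb E_P[W1_E\mid\mathcal H].$$
By Jensen's inequality,
$$\Delta_q\le\|W\|_q, \tag{7}$$
where the norm is taken over all the randomness, on the first input.

*Step 3: orthogonality.* Condition on $\mathcal H$ and $\sigma$, and let $O=\sigma_0$. If $\sigma_t=O$, then $W_t=(d\xi^\sigma/d\mu_O^\sigma)(Y_O)$. If $\sigma_t=\Gamma\ne O$, then
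$$W_t=\frac{d\xi^{\sigma^t}}{d\mu_\Gamma^\sigma}(Y_\Gamma)\cdot\frac{d\mu_O^{\sigma^t}}{d\mu_O^\sigma}(Y_O).$$
The first factor has mean zero. Therefore the sums $V_\Gamma=\sum_{t:\sigma_t=\Gamma}W_t$, listed with $V_O$ first, are martingale differences.

The exchange reassigns at most $|\Gamma|$ updates in $\Gamma$ and at most $|O|$ updates in $O$. In both cases above, (2) and independence give
$$\|W_t\|_q\le e^{2q\epsilon^2|\Gamma|+q\epsilon^2|O|}\,\|\xi^{\sigma^t}\|_{2q,\mu_\Gamma^{\sigma^t}}.$$

Under $\sigma^t$, the target performs the first update of $\Gamma$, which acts on a model of the fixed pool $x$. The marked models that do not descend from this update are unaffected by it, and are independent of those that do.

If no marked model descends from it, then $V_\Gamma=0$. Otherwise choose a marked descendant $j$ of least depth. Then $\Gamma_j=\Gamma$, the depth is $d_j$, and there are at most $b_j$ marked descendants. Lemma 4 gives
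$$\|V_\Gamma\|_q\le K\epsilon\,|\Gamma|\,e^{2q\epsilon^2|\Gamma|+q\epsilon^2|O|}\,b_j\,(d_j^{-1/2}+\eta).$$
Different components choose different $j$. By (1),
$$\mathbb E\big[|W|^q\mid\mathcal H,\sigma\big]^{2/q}\le\frac{K\epsilon^2}{k^2}\sum_j\Big(|\Gamma_j|^2e^{4q\epsilon^2|\Gamma_j|}\Big)\,e^{2q\epsilon^2|O|}\,b_j^2\,\Big(\frac1{\max(1,d_j)}+\eta^2\Big).$$

*Step 4: averaging.* Take $L^{q/2}$ norms conditionally on $\mathcal G$. Apply Minkowski's inequality to the sum, and Hölder's inequality with exponent $2q$ to the four factors of each summand.

The slot that defines $\Gamma_j$ is independent of the first $w$ pairs of coins. Lemma 2 therefore bounds the first two factors by $K$. The other two are bounded in (6). Using (5), we get
$$\mathbb E\big[|W|^q\mid\mathcal G\big]^{2/q}\le K(1+N/L)^3\rho^2.$$
Averaging over $\mathcal G$ with (4) gives $\|W\|_q\le K\rho$, and (7) completes the proof. ∎

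### D. The Lower Bound

*Proof of Theorem 1(b).* Take $p=1$, $x=0$, $g_0\equiv0$ and $g_0'\equiv\epsilon/2$. Let $Y_1,\dots,Y_L$ be the first $L$ models read. For any statistic $S$ with $\mathbb E_PS=0$, Cauchy–Schwarz gives
$$\Delta_2\ge\frac{\mathbb E_{P'}S}{(\mathbb E_PS^2)^{1/2}}. \tag{8}$$

Let $i<j$. The lineages of $Y_i$ and $Y_j$ are in the same slot after step $n_i$ with probability at most $1/k$. If they are not, each earlier step merges them with probability $2/k^2$. So they share an update with probability at most $3T_i/k$. They share any given update with probability at most $3T_i/k^2$, and hence at most $6T_i^2/k$ updates in expectation.

*The first term of $\rho$.* Let $g_t\equiv0$ for $t\ge1$, and put
$$H=\sum_{i\le L}\frac1{T_i},\qquad S=\sum_{i\le L}\frac{Y_i}{T_i}.$$
The noise has variance at most $2$. Thus $\mathbb E_PY_i^2\le4T_i$, and $\mathbb E_PY_iY_j\le12T_i^2/k$ for $i<j$. Since $H\ge L/T_L\ge L(L-1)/k$,
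$$\mathbb E_PS^2\le4H+12L(L-1)/k\le16H.$$
Each lineage contains the target with probability $1/k$, so $\mathbb E_{P'}S=\epsilon H/(2k)$. By (8), $\Delta_2\ge\epsilon\sqrt H/(8k)$.

*The second term of $\rho$.* Suppose $\eta>0$. Let $\lambda=\eta/8$ and $f(y)=\tanh(\lambda y)$, and take $g_t=4\lambda f$ for $t\ge1$. This map is admissible, because $4\lambda\le\epsilon/2$ and $4\lambda^2\le\beta$. Put $S=\sum_{i\le L}f(Y_i)$.

Under $P$, and given the genealogy, each $Y_i$ is symmetric. Models that share no update are independent. Hence $\mathbb E_PS=0$ and
$$\mathbb E_PS^2\le L+3L(L-1)T_L/k\le4L.$$

For either noise distribution, $B=\mathbb E\cosh(2\lambda Z)\le1+8\lambda^2$. For $z\ge0$, symmetry of $Z$ and Jensen's inequality give
$$\mathbb E\tanh(z+\lambda Z)=\mathbb E\frac{\sinh2z}{\cosh2z+\cosh2\lambda Z}\ge\frac{\sinh2z}{\cosh2z+B}. \tag{9}$$

Define $(\Pi\phi)(y)=\mathbb E\phi(y+4\lambda f(y)+Z)$. Call a bounded function *signed* if it is odd and nonnegative on $[0,\infty)$. The noise is symmetric and unimodal, so $\mathbb E\phi(z+Z)\ge0$ whenever $\phi$ is signed and $z\ge0$. In particular, $\Pi$ preserves signed functions.

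We claim that $\Pi f-f$ is signed. Let $u=\lambda y\ge0$ and $z=u+4\lambda^2\tanh u$. The right side of (9) is at least $\tanh u$ exactly when $\sinh(2z-u)\ge B\sinh u$. This holds, since convexity gives
$$\sinh(u+8\lambda^2\tanh u)\ge(1+8\lambda^2)\sinh u.$$
It follows that $\Pi^rf-f$ is signed for every $r\ge0$.

Under $P'$, a lineage without the target contributes zero to the mean of $S$. A lineage with the target and $r$ later updates contributes
$$\mathbb E(\Pi^rf)(\epsilon/2+Z)\ge\mathbb Ef(\epsilon/2+Z)\ge\lambda\epsilon/3,$$
by (9). So $\mathbb E_{P'}S\ge L\lambda\epsilon/(3k)$, and (8) gives $\Delta_2\ge\epsilon\eta\sqrt L/(48k)$.

*Total variation.* The better of the two constructions has $\Delta_2\ge\rho/96$. Part (a) gives $\Delta_4\le C\rho$. By Hölder's inequality, $\Delta_1\ge\Delta_2^3/\Delta_4^2\ge c\rho$. ∎

## V. Examples

### A. Linear Regression

The first construction is an instance of Algorithm 1 of [1]. Use linear regression with one weight, starting from zero. The target has feature value $1$ and response $0$ or $1$, and every other client has feature value $0$. The target's step is then $0$ or $\epsilon/2$, and all other steps vanish. A feature held by only one user therefore attains the first column of the table.

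### B. Pools with Distinct Models

That construction starts from identical models. In high dimension this is unnecessary, because unused features identify a model's ancestor.

**Lemma 5.** *Fix $k$, $\epsilon\le1$ and a schedule. Generate $x$ from independent Gaussian weights, as in [1], followed by any fixed number of steps with zero maps. Reveal $x$ to the adversary. Let $g_0'\equiv(\epsilon/2,0,\dots,0)$, and let all other maps vanish. Then $\liminf_{p\to\infty}\Delta_1\ge c\rho$, with $\rho$ evaluated at $\beta=0$.*

*Proof.* Condition on the coins, and suppose that an observed model $y$ descends from $x_j$. On coordinates $2,\dots,p$, we have $y-x_i=(y-x_j)+(x_j-x_i)$. The two summands are independent and have i.i.d. centered coordinates. For $i\ne j$, the second has positive variance.

By the law of large numbers, the model of $x$ nearest to $y$ on these coordinates is $x_j$, with probability tending to one. Subtracting its first weight from that of $y$ reproduces the first construction of Section IV-D. ∎

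### C. Feature-Level Clipping

Clipping in norm cannot be replaced by clipping each feature. The next example follows [8], [9] in letting later clients record an earlier update.

**Lemma 6.** *Fix $k$, $T$ and $\epsilon\le1$, and use Laplace noise. For large $p$, there are maps with all coordinates bounded by $\epsilon/2$, where $g_0$ and $g_0'$ differ in one coordinate, for which a single read at age $T$ is not $(\epsilon/2,\ \epsilon/(10k))$-indistinguishable.*

*Proof.* Start from $x=0$, and let $\bar y$ be the mean of coordinates $2,\dots,p$. The target adds $\epsilon/2$ to all these coordinates. To the first coordinate it adds $-\epsilon/2$ on one input and $\epsilon/2$ on the other.

Call a model *fresh* if $|\bar y-\epsilon/2|<\epsilon/8$. Later clients have zero gradient unless the model is fresh. In that case they add $\epsilon/2$ to coordinates $2,\dots,p$ if $y_1>0$, and subtract it otherwise.

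Let $E$ be the event that the observed model has $\bar y>7\epsilon/8$, or is fresh with $y_1>0$. As $p\to\infty$, the accumulated noise in $\bar y$ vanishes in probability. So, with probability tending to one, $E$ occurs exactly when the lineage contains the target and the target returned a positive first weight. Hence
$$P(E)\to\frac{e^{-\epsilon/2}}{2k},\qquad P'(E)\to\frac{2-e^{-\epsilon/2}}{2k}.$$
Therefore $P'(E)-e^{\epsilon/2}P(E)\to(1-e^{-\epsilon/2})/(2k)$, which exceeds $\epsilon/(10k)$. ∎

### D. Comparison with a One-Model Server

Pihur et al. also consider accepting only a $1/k$ fraction of the updates. Suppose a server keeps one model and secretly accepts each update with probability $1/k$. Its model at age $T$ has the law of one DDML read from a pool of identical models, and its later states are post-processing.

For $\beta=0$ and $\epsilon\le1$, this server therefore leaks $\Theta(\epsilon/(k\sqrt T))$ in the worst case, even if it is watched continuously from age $T$. Against snapshots, DDML is worse by a factor of order $\sqrt{1+k/T}$.

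## VI. Discussion

Theorem 1 is tight up to constants in total variation and in Rényi divergence of fixed order. We have not optimized the constants, so it gives no numerical guarantee for the value $k=20$ deployed in [1]. We do not claim that the dependence on $\delta$ in Corollary 1 is optimal, or that the upper bound is tight for large $\epsilon$.

The adversary knows the earlier pool, as an insider taking periodic snapshots would. The upper bound also covers adversaries without this knowledge, but they may learn less. Our model excludes concurrent updates, spam filtering, adaptively chosen reads, and reads within $k$ steps of the target. Spam filtering seems the most delicate of these, since it lets a discarded update influence which other updates are accepted.

## VII. Conclusions

For sequential, norm-clipped updates with $\epsilon\le1$, the worst-case leakage of DDML under a fixed schedule of delayed reads is determined, up to constants, by the ages of the first $L$ reads. With nonexpansive updates, the rate $\epsilon/(k\sqrt T)$ is the best possible for one model. For the whole pool, it holds only once $T$ is at least of order $k$, that is, after about $k^2$ further updates.
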